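# Strong stability of MPC beyond quadratic costs: a zero-cost motion test for plant-model mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nominal MPC with input constraints and terminal conditions when the model error vanishes at the origin. Convergence despite such errors is known for quadratic costs, and for other costs under a scaling condition on the value function. We give conditions on the problem data instead. Suppose the stage cost is detectable, the model and costs stay equicontinuous when rescaled about the origin, and no limit of the rescaled problems has a nonzero bounded motion of zero cost. Then, on each sublevel set, the closed loop tolerates all sufficiently small proportional errors and is exponentially stable in the homogeneous norm of the rescaling. The constants are independent of the horizon for optimal MPC. The result also holds for suboptimal MPC, with horizon-dependent constants.

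For differentiable models with a stabilizable linearization, a convex homogeneous leading stage cost, and a leading terminal cost of the same degree, the condition reduces to a finite-dimensional test. The test is exact: when it fails, some design with the same linearization and leading stage cost has zero margin at every horizon. Examples treat $\ell_1$ input penalties, a unicycle with uncertain gains, and an exact penalty that destroys strong stability.

## 1 Introduction

Every model predictive controller runs on a plant that differs from its model. The theory of inherent robustness shows that small errors keep the state near the setpoint (Grimm et al., 2004; Pannocchia et al., 2011; Allan et al., 2017). If the plant and model share the setpoint as a steady state, one can ask for convergence to the setpoint itself. Following Kuntz and Rawlings (2026), we call this *strong stability*.

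The question goes back to Santos and Biegler (1999) and Santos et al. (2008). Kuntz and Rawlings (2026, Thm. 10 of the arXiv version) prove strong exponential stability for positive definite quadratic costs, continuously differentiable dynamics, and standard terminal conditions. For general costs, their Theorem 9 requires a scaling condition under which the optimal value function still decreases along the perturbed closed loop. They leave $q$-norm costs, exact penalties, semidefinite costs, and suboptimal MPC open.

Related work has relaxed other parts of the problem. Schimperna et al. (2025, 2026) treat Lipschitz surrogate models with proportional errors, with and without terminal conditions. Liu et al. (2026) allow quadratically bounded costs. Bold et al. (2026) treat quadratic input/output costs with long horizons and no terminal conditions. Moldenhauer et al. (2026) obtain explicit margins that are uniform in the horizon for quadratic costs, and indicate extensions to detectable and quadratically bounded costs. These analyses rely on a Lyapunov function with quadratic bounds, built from the value function. To our knowledge, no existing result identifies which nonquadratic costs are strongly stabilizing.

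In this article we address that question by rescaling the problem about the origin and examining the limit problems.

- **A sufficient condition.** Theorem 1 proves strong stability for detectable costs when the rescaled data are equicontinuous and the limit problems have no nonzero bounded motion of zero cost. It contains the quadratic-cost theorem of Kuntz and Rawlings and extends it to suboptimal MPC. It also applies to designs whose value function increases under arbitrarily small mismatch.
- **An exact test.** Theorem 2 concerns differentiable models with a stabilizable linearization, stage costs with a convex homogeneous leading part, and terminal costs with a leading part of the same degree. A test on the linearization and the leading stage cost holds if and only if every design with those data is strongly stabilizing.
- **A converse for a fixed design.** Theorem 3 assumes further that the leading stage cost is even, positive definite in the input, and of degree $p>1$. Then the margin of any given design is bounded away from zero over all horizons if and only if the test holds.

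Several ingredients are borrowed. The suboptimal algorithm and the robust feasibility argument come from Pannocchia et al. (2011) and Allan et al. (2017), and the detectability assumption from Grimm et al. (2005). Truncating the prediction to remove the dependence on the horizon follows Moldenhauer et al. (2026). Homogeneous approximation (Rosier, 1992; Coron et al., 2020) and limiting equations (Artstein, 1978) are classical. Unit-circle conditions are familiar from linear-quadratic control (Grüne and Guglielmi, 2018), and spectral tests on cones from convex processes (Aubin et al., 1986).

Section 2 states the problem and gives a motivating example. Section 3 introduces the rescaled problems. Section 4 proves the main result, and Section 5 develops the test. Section 6 gives examples. Supporting propositions are proved in the appendices.

**Notation.** We write $z=(x,u)\in\mathbb R^{n}\times\mathbb R^{m}$, $|\cdot|$ for the Euclidean norm, and $\operatorname{lev}_\rho V:=\{x\mid V(x)\le\rho\}$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_{\ge0}$ that vanish at zero.

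Fix weights $\omega_1,\dots,\omega_{n+m}\ge1$ and, for $r>0$, let
$$D_rz:=(r^{\omega_i}z_i)_i,\qquad \|z\|:=\max_i|z_i|^{1/\omega_i}.$$
The same symbols act on $x$ alone through the first $n$ weights. Then $\|D_rz\|=r\|z\|$, $\|x\|\le\|z\|$, and $\|\cdot\|$ satisfies the triangle inequality. For the *standard weights* $\omega_i=1$, $\|\cdot\|$ is the maximum norm. Only Section 6.3 needs other weights.

## 2 Problem statement

The controller is designed for the model $x^+=\hat f(x,u)$ and applied to
$$x^+=\hat f(x,u)+w. \tag{1}$$
A parametric plant $x^+=f(x,u,\theta)$ with $\hat f=f(\cdot,\cdot,0)$ corresponds to $w=f(z,\theta)-\hat f(z)$.

### 2.1 Nominal MPC and basic assumptions

Let $\hat x(k)$ be the model state generated from $x$ by $\mathbf u=(\hat u(0),\dots,\hat u(N-1))\in\mathbb U^N$. We call $\mathbf u$ *admissible* at $x$ if $\hat x(N)\in\mathbb X_f$. The objective is
$$V_N(x,\mathbf u):=\sum_{k=0}^{N-1}\ell(\hat x(k),\hat u(k))+V_f(\hat x(N)).$$
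Its minimum over admissible sequences is $V_N^0(x)$, which is infinite if there are none.

**Assumption 1 (Continuity).** The functions $\hat f$, $\ell\ge0$, and $V_f\ge0$ are continuous and vanish at the origin. The set $\mathbb U$ is compact and contains the origin.

**Assumption 2 (Terminal conditions).** We have $\mathbb X_f=\operatorname{lev}_{c_f}V_f$ with $c_f>0$. There exist $\kappa_f:\mathbb X_f\to\mathbb U$ and $\gamma>0$ such that, on $\mathbb X_f$,
$$V_f(\hat f(x,\kappa_f(x)))\le\min\{V_f(x)-\ell(x,\kappa_f(x)),\ c_f-\gamma\}.$$

**Assumption 3 (Detectability).** There exist $\alpha\in\mathcal K_\infty$ and a continuous $\Lambda\ge0$ with $\Lambda(0)=0$ such that
$$\Lambda(\hat f(z))-\Lambda(x)\le\ell(z)-\alpha(\|z\|)\qquad\forall z\in\mathbb R^n\times\mathbb U.$$

**Remark 1.** Suppose $\ell(z)\ge\alpha_1(|z|)$ with $\alpha_1\in\mathcal K_\infty$, as in Kuntz and Rawlings (2026). Then Assumption 3 holds with $\Lambda=0$. The bound involving $\gamma$ is also automatic. Choose $s>0$ such that $V_f\le c_f/2$ on $|x|\le s$, and take $\gamma=\min\{c_f/2,\alpha_1(s)\}$.

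The *plan* of an admissible pair $(x,\mathbf u)$ is the infinite model trajectory $\hat z(k)=(\hat x(k),\hat u(k))$ that uses $\mathbf u$ for $N$ steps and $\kappa_f$ thereafter. Summing the inequalities in Assumptions 2 and 3 gives
$$\sum_{k\ge0}\ell(\hat z(k))\le V_N(x,\mathbf u),\qquad \sum_{k\ge0}\alpha(\|\hat z(k)\|)\le V_N(x,\mathbf u)+\Lambda(x). \tag{2}$$
Thus the plan converges to zero and attains its *peak* $\pi(x,\mathbf u):=\max_k\|\hat z(k)\|$. The *warm start* is $\tilde{\mathbf u}:=(\hat u(1),\dots,\hat u(N))$.

An admissible pair is *acceptable* if $V_N(x,\mathbf u)\le V_f(x)$ whenever $x\in\mathbb X_f$. On $\mathbb X_f$, the sequence generated by $\kappa_f$ is acceptable. Hence every optimal pair is acceptable. Let
$$\mathcal A_N(\rho):=\{(x,\mathbf u)\text{ acceptable}\mid V_N(x,\mathbf u)+\Lambda(x)\le\rho\}.$$

A *run* is a sequence of acceptable pairs $(x(t),\mathbf u_t)$ in which the first input of $\mathbf u_t$ is applied to (1). We write $z(t)$ for the state and the applied input. The run is *optimal* if each $\mathbf u_t$ is a minimizer, selected arbitrarily. It is *suboptimal* if
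$$V_N(x(t+1),\mathbf u_{t+1})\le V_N(x(t+1),\tilde{\mathbf u}_t)\quad\text{for all }t.$$
If the warm start is admissible, a suboptimal run can always be continued. One uses the warm start or, when the state lies in $\mathbb X_f$, the cheaper of the warm start and the terminal-law sequence.

### 2.2 Motivating example

Consider
$$x_1^+=2x_1+u+\theta x_2,\qquad x_2^+=x_2/2,$$
modeled with $\theta=0$. Take $\mathbb U=[-1,1]$, $c_f=1$, and
$$\ell=|x|^2+u^2+|u|,\qquad V_f=2|x_1|+5x_1^2+\tfrac43x_2^2.$$
Input penalties of this kind are used to promote sparsity (Gallieri and Maciejowski, 2012). Assumptions 1–3 hold with $\kappa_f(x)=-2x_1$.

Every plan converges, so $x_1=-\sum_k2^{-k-1}\hat u(k)$. By (2), $V_N^0(x)\ge2|x_1|$. At $x=(0,s)$ with small $s>0$, the optimal input is zero and $V_N^0(x)=\frac43s^2$. The plant moves to $(\theta s,s/2)$, where $V_N^0\ge2|\theta|s$.

Thus, for every $N$ and every $\theta\ne0$, the value function increases at states arbitrarily close to the origin. The scaling condition of Kuntz and Rawlings therefore fails for every choice of comparison functions. Nevertheless, we show in Section 6.1 that this controller is strongly exponentially stabilizing.

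## 3 Rescaled problems and zero-cost motions

Given $\psi\in\mathcal K_\infty$, define
$$f_r:=D_r^{-1}\circ\hat f\circ D_r,\qquad \ell_r:=\frac{\ell\circ D_r}{\psi(r)},\qquad V_{f,r}:=\frac{V_f\circ D_r}{\psi(r)}.$$

**Assumption 4 (Regularity across scales).** For some $\psi\in\mathcal K_\infty$, the families $f_r$, $\ell_r$, and $V_{f,r}$, $0<r\le1$, are uniformly equicontinuous on bounded sets.

By Assumption 1, the same then holds for $0<r\le R$ with any finite $R$. These functions vanish at the origin, so they are also uniformly bounded on bounded sets.

**Definition 1.** A *limit problem* is a locally uniform limit $(f_0,\ell_0)$ of $(f_{r_j},\ell_{r_j})$ with $r_j\to0$. A *zero-cost motion* of $(f_0,\ell_0)$ is a bounded sequence $(z(k))_{k\in\mathbb Z}$ with $x(k+1)=f_0(z(k))$ and $\ell_0(z(k))=0$ for all $k$.

**Assumption 5 (No zero-cost motion).** With $\psi$ as in Assumption 4, every zero-cost motion of every limit problem is identically zero.

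**Remark 2.** Suppose $f_r$, $\ell_r$, and $V_{f,r}$ converge locally uniformly as $r\to0$. Then they extend continuously to $r=0$, so Assumption 4 holds and there is only one limit problem. With standard weights, $f_r$ converges whenever $\hat f$ is differentiable at the origin. The family $f_r$ is also equicontinuous whenever $\hat f$ is locally Lipschitz. Assumption 5 is automatic when every $\ell_0$ is positive definite.

**Remark 3.** The same $\psi$ normalizes both costs. The assumptions are therefore intended for terminal costs that are no larger in order than the leading part of the stage cost.

## 4 Stability of MPC despite mismatch

### 4.1 Main result

**Theorem 1.** *Suppose Assumptions 1–5 hold and let $\rho>0$. There exist $\delta,c>0$ and $\lambda\in(0,1)$, independent of $N$, with the following property. Consider any $N\ge1$ and any optimal run that starts in $\mathcal A_N(\rho)$ and satisfies*
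$$\|w(t)\|\le\max\{\delta\|z(t)\|,\ d(t)\},\qquad 0\le d(t)\le\delta. \tag{3}$$
*The run remains feasible, stays in $\mathcal A_N(\rho)$, and satisfies*
$$\|z(t)\|\le c\max\Big\{\lambda^t\|x(0)\|,\ \max_{0\le s<t}\lambda^{t-s}d(s)\Big\}\qquad\forall t\ge0. \tag{4}$$
*The same holds for suboptimal runs, with $\delta,c,\lambda$ depending on $N$.*

With $d=0$, (4) is strong exponential stability in $\|\cdot\|$. The term $d$ adds robust stability with a linear gain.

### 4.2 Preliminary bounds

Throughout this section and Appendix A, Assumptions 1–5 hold, $\rho$ is fixed, and $R:=\max\{1,\alpha^{-1}(\rho)\}$. By (2), every pair in $\mathcal A_N(\rho)$ has peak at most $R$. We use three elementary bounds, none of which depends on $N$.

- **(B1)** For each $\varepsilon>0$ there is $\mu(\varepsilon)\in(0,1]$ such that $r\in(0,R]$ and $\|y\|\le\mu(\varepsilon)r$ imply $y\in\mathbb X_f$ and $V_f(y)\le\varepsilon\psi(r)$.
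- **(B2)** There is $b>0$ such that $V_N(x,\mathbf u)\le b\psi(r)$ whenever $(x,\mathbf u)\in\mathcal A_N(\rho)$, $r\in(0,R]$, and $\|x\|\le r$.
- **(B3)** There is $g>0$ such that $\|\hat f(z)\|\le g\|z\|$ whenever $\|z\|\le R$.

Bound (B1) is equicontinuity of $V_{f,r}$ at zero, with tolerance $\min\{\varepsilon,c_f/\psi(R)\}$. For (B2), choose $r_0>0$ with $\{\|x\|\le r_0\}\subseteq\mathbb X_f$. If $r\le r_0$, use $V_N\le V_f$ and boundedness of $V_{f,r}$. Otherwise use $V_N\le\rho\le\rho\psi(r)/\psi(r_0)$. Bound (B3) is boundedness of $f_r$ on the unit ball.

The first proposition says that a long, inexpensive, approximate trajectory is small at its center.

**Proposition 1.** *For each $\varepsilon>0$ there exist an integer $T\ge1$ and $\eta\in(0,1]$ with the following property. Let $r\in(0,R]$, and let $z(-T),\dots,z(T)\in\mathbb R^n\times\mathbb U$ satisfy*
$$\|z(k)\|\le r,\quad \ell(z(k))\le\eta\psi(r)\quad(|k|\le T),\qquad \|x(k+1)-\hat f(z(k))\|\le\eta r\quad(-T\le k<T).$$
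*Then $\|z(0)\|\le\varepsilon r$.*

The second bounds the whole plan by the current state.

**Proposition 2.** *There is $c_1\ge1$ such that $\pi(x,\mathbf u)\le c_1\|x\|$ for all $N$ and all $(x,\mathbf u)\in\mathcal A_N(\rho)$.*

The third replaces the usual descent property. It permits an increase in cost that is small relative to $\psi(r)$.

**Proposition 3.** *For each $\varepsilon>0$ there is $\delta>0$, independent of $N$, with the following property. Let $(x,\mathbf u)\in\mathcal A_N(\rho)$, $r\in(0,R]$, $\pi(x,\mathbf u)\le r$, and $\|w\|\le\delta r$. Then some $\mathbf v$ is admissible at $y:=\hat f(\hat z(0))+w$ and satisfies*
$$V_N(y,\mathbf v)\le V_N(x,\mathbf u)-\ell(\hat z(0))+\varepsilon\psi(r).$$
*If $\delta$ is allowed to depend on $N$, one can take $\mathbf v=\tilde{\mathbf u}$.*

See Appendix A for proofs.

### 4.3 Proof of Theorem 1

Write $V(t):=V_N(x(t),\mathbf u_t)$ and $\pi(t):=\pi(x(t),\mathbf u_t)$. By Proposition 3, for any $\varepsilon>0$ we can choose $\delta\le1$ so that the following holds. If the pair at time $t$ lies in $\mathcal A_N(\rho)$, $\pi(t)\le r\le R$, and $\|w(t)\|\le\delta r$, then the run can be continued and
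$$V(t+1)\le V(t)-\ell(z(t))+\varepsilon\psi(r). \tag{5}$$
This choice of $\delta$ is the only point at which optimal and suboptimal runs differ.

*Step 1: Invariance.* Choose $s_0>0$ such that $\|x\|\le s_0$ implies $x\in\mathbb X_f$ and $V_f(x)+\Lambda(x)\le\rho/2$. Put $Y(t):=V(t)+\Lambda(x(t))$, and suppose $Y(t)\le\rho$.

Then (3) gives $\|w(t)\|\le\delta R$. Combine (5) at $r=R$ with Assumption 3 and uniform continuity of $\Lambda$ on bounded sets. For small enough $\delta$,
$$Y(t+1)\le Y(t)-\alpha(\|x(t)\|)+\min\{\rho/2,\alpha(s_0)\}.$$
If $\|x(t)\|\le s_0$, then $Y(t)\le\rho/2$. Otherwise $Y(t+1)\le Y(t)$. In both cases $Y(t+1)\le\rho$, so the run stays in $\mathcal A_N(\rho)$.

*Step 2: Contraction over a fixed window.* Let $(T_1,\eta_1)$ come from Proposition 1 with accuracy $1/2$. Let $(T_2,\eta_2)$ come from Proposition 1 with accuracy $\mu(\eta_1/2)$. Set
$$J:=(2T_2+1)\lceil(b+1)/\eta_2\rceil,\qquad \tau:=J+T_1.$$
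Shrink $\delta$ so that $\delta\le\min\{\eta_1,\eta_2\}$ and (5) holds with $\varepsilon=\eta_1/(2\tau)$.

Let $t\ge\tau$ and $r\in(0,R]$. Suppose $\pi(s)\le r$ for $t-\tau\le s\le t$, and $\|w(s)\|\le\delta r$ for $t-\tau\le s<t$. We claim that $\pi(t)\le r/2$.

Summing (5) and using (B2) gives
$$\sum_{s=t-\tau}^{t-1}\ell(z(s))\le(b+1)\psi(r).$$
Split the first $J$ of these times into blocks of length $2T_2+1$. One block has total cost at most $\eta_2\psi(r)$. By Proposition 1, its center $t_1<t-T_1$ satisfies $\|x(t_1)\|\le\mu(\eta_1/2)r$. By (B1) and acceptability, $V(t_1)\le\eta_1\psi(r)/2$. Summing (5) from $t_1$ gives
$$V(t)+\sum_{s=t_1}^{t-1}\ell(z(s))\le\eta_1\psi(r). \tag{6}$$

Now concatenate $z(t_1),\dots,z(t-1)$ with the plan computed at time $t$. This sequence is bounded by $r$ and satisfies the model up to errors of size $\eta_1r$. By (2) and (6), its total cost is at most $\eta_1\psi(r)$. Every point of the plan has at least $T_1$ predecessors in the sequence. Applying Proposition 1 at each such point proves the claim.

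*Step 3: Exponential decay.* Let $e(t):=d(t)/\delta\le R$, so that $\|w(t)\|\le\delta\max\{\pi(t),e(t)\}$. Apply Step 2 with $r$ equal to the largest of $\pi(t-\tau),\dots,\pi(t)$ and $e(t-\tau),\dots,e(t-1)$. The case $r=0$ is trivial, and we obtain
$$\pi(t)\le\tfrac12\max_{t-\tau\le s<t}\max\{\pi(s),e(s)\}\qquad(t\ge\tau). \tag{7}$$
Proposition 2 and (B3) also give $\pi(t+1)\le G\max\{\pi(t),e(t)\}$ with $G:=c_1(g+1)$.

Let $\lambda:=2^{-1/\tau}$ and
$$\beta(t):=\max\Big\{\lambda^t\|x(0)\|,\ \max_{0\le s<t}\lambda^{t-s}e(s)\Big\}.$$
For $t<\tau$, the growth bound gives $\pi(t)\le c_0\beta(t)$ with $c_0:=2c_1G^\tau$. For $t-\tau\le s<t$, both $\beta(s)$ and $e(s)$ are at most $2\beta(t)$. Induction with (7) therefore gives $\pi(t)\le c_0\beta(t)$ for all $t$. Since $\|z(t)\|\le\pi(t)$, (4) holds with $c=c_0/\delta$. $\square$

### 4.4 Parametric mismatch

**Corollary 1.** *Use standard weights, and suppose Assumptions 1–3 hold. Let $f$ and $\partial_zf$ be continuous, with $f(0,0,\theta)=0$ for all $\theta$. Suppose*
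$$\ell(z)=h(z)+o(|z|^p),\qquad V_f(x)=h_f(x)+o(|x|^p),$$
*where $h$ and $h_f$ are continuous and positively homogeneous of degree $p>0$, and $h$ is positive definite. For each $\rho>0$ there exist $\bar\theta,c>0$ and $\lambda\in(0,1)$ such that every optimal run from $\mathcal A_N(\rho)$ with $|\theta(t)|\le\bar\theta$ stays in $\mathcal A_N(\rho)$ and satisfies $|x(t)|\le c\lambda^t|x(0)|$. The constants are independent of $N$. For suboptimal runs, the same holds with constants depending on $N$.*

*Proof.* Assumptions 4 and 5 hold with $\psi(r)=r^p$ by Remark 2. We have
$$f(z,\theta)-\hat f(z)=\int_0^1[\partial_zf(sz,\theta)-\partial_zf(sz,0)]z\,ds.$$
By uniform continuity of $\partial_zf$ on compact sets, (3) holds with $d=0$ whenever $\|z\|\le R$ and $\theta$ is small. Apply Theorem 1. $\square$

Quadratic costs give Theorem 10 of Kuntz and Rawlings (2026). Sums of $p$th powers of arbitrary norms of $x$ and $u$ are covered as well. So are soft state constraints whose penalty vanishes near the origin.

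## 5 An exact test for differentiable models

This section uses standard weights. Fix a stabilizable pair $(A,B)$ and a convex function $h\ge0$ that is positively homogeneous of degree $p\ge1$. Then $h^{1/p}$ is the gauge of $\operatorname{lev}_1h$, so it is sublinear and Lipschitz.

**Definition 2.** A *design with leading part $(A,B,h)$* is a tuple $(\hat f,\ell,V_f,\mathbb U,c_f)$ that satisfies Assumptions 1–3, has $0\in\operatorname{int}\mathbb U$, and satisfies
$$\hat f(z)=Ax+Bu+o(|z|),\qquad \ell(z)=h(z)+o(|z|^p),\qquad V_f(x)=h_f(x)+o(|x|^p)$$
for some continuous $h_f$ that is positively homogeneous of degree $p$.

**Definition 3.** The *margin* $\delta_N$ of a design is the supremum of those $\delta>0$ for which the following holds on some neighborhood of the origin. Every optimal run with horizon $N$ that starts there and has $|w(t)|\le\delta|z(t)|$ remains feasible and converges to zero. If there is no such $\delta$, we set $\delta_N=0$.

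These errors are exactly those generated by the plant $\hat f(z)+\theta z$ with a time-varying matrix $\theta$ of norm at most $\delta$.

### 5.1 The test

Let $\mathcal H:=\{z\mid h(z)=0\}$, which is a closed convex cone, and let $\mathcal L:=\mathcal H\cap(-\mathcal H)$. We say that $(A,B,h)$ *passes the test* if both of the following hold.

- **(T1)** The only $(x,u)\in\mathcal H$ with $x=Ax+Bu$ is zero.
- **(T2)** There are no $\nu\in\mathbb C$ with $|\nu|=1$ and nonzero $(\xi,\upsilon)\in\mathcal L+i\mathcal L$ such that $\nu\xi=A\xi+B\upsilon$.

**Proposition 4.** *The triple $(A,B,h)$ passes the test if and only if $x^+=Ax+Bu$ has no nonzero bounded solution $(z(k))_{k\in\mathbb Z}$ in $\mathcal H$.*

**Proposition 5.** *If the test fails, at least one of the following holds.*

- *(I) There is a unit vector $v$ with $Bv=0$ and $h(0,v)=0$.*
- *(II) There exist a closed convex cone $\mathcal C\neq\{0\}$ in $\mathbb R^n$, a matrix $F$, and a norm $|\cdot|_{\mathcal C}$ such that, with $A_F:=A+BF$,*
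$$h(\xi,F\xi)=0,\qquad A_F\xi\in\mathcal C,\qquad |A_F\xi|_{\mathcal C}=|\xi|_{\mathcal C}\qquad\forall\xi\in\mathcal C.$$

See Appendix B for proofs. Below, we fix a gain $K$, a norm $|\cdot|_K$, and $a\in(0,1)$ such that $A_K:=A+BK$ satisfies $|A_Ke|_K\le a|e|_K$ for all $e$. The letter $C$ denotes constants that may change from line to line.

### 5.2 Exactness

**Theorem 2.** *Let $(A,B)$ be stabilizable, and let $h\ge0$ be convex and positively homogeneous of degree $p\ge1$. The following are equivalent.*

- *(a) $(A,B,h)$ passes the test.*
- *(b) The conclusions of Theorem 1 hold for every design with leading part $(A,B,h)$.*
- *(c) Every design with leading part $(A,B,h)$ has $\delta_N>0$ for at least one $N$.*

*If the test fails, some design with leading part $(A,B,h)$, a polynomial model, and a positive definite stage cost has $\delta_N=0$ for all $N$.*

*Proof.* By Remark 2, each design satisfies Assumption 4 with $\psi(r)=r^p$, and its only limit problem is $(Ax+Bu,h)$. Proposition 4 and Theorem 1 show that (a) implies (b). Clearly (b) implies (c).

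It remains to prove the last statement. Let $q:=2p+2$, and let $\mathbb U$ be the closed unit ball. In both cases below, Remark 1 supplies Assumption 3 and the constant $\gamma$.

*Case (I).* Take the linear model $\hat f(z)=Ax+Bu$, the terminal cost $V_f=M|x|_K^p$, the terminal law $\kappa_f(x)=Kx$, and
$$\ell(z):=h(z)+|x|^{3p/2}+\max\{0,|x|^{1/2}-|u|\}^q+|z|^{q+1}.$$
Then $\ell=h+o(|z|^p)$, and $\ell(x,Kx)\le C|x|^p$ near zero. Assumption 2 therefore holds for large $M$ and small $c_f$.

Fix any $N$. Let $x\neq0$ be small, put $s:=|x|^{1/2}$, and let $u$ be the first input of an optimal sequence. Suppose $|u|\le s/2$, and replace $u$ by $u+2sv$. This leaves all predicted states unchanged. It does not increase $h$, because $h^{1/p}$ is sublinear. The total cost changes by at most
$$-(s/2)^q+(s^2+5s/2)^{q+1},$$
which is negative for small $s$. Hence $|u|>s/2$.

The successor $\hat f(x,u)$ is penalized by $V_f$ if $N=1$, and by the term $|x|^{3p/2}$ if $N>1$. Since $V_N^0(x)\le M|x|_K^p$, in either case $\hat f(x,u)=O(|x|^{2/3})$. The error $w:=x-\hat f(x,u)$ is thus $o(|u|)$, and it holds the state at $x$ forever. Therefore $\delta_N=0$.

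*Case (II).* Let $\Gamma:=\{(\xi,F\xi)\mid\xi\in\mathcal C\}$ and define
$$\hat f(z):=(1-|z|^2)(Ax+Bu),\qquad \ell(z):=h(z)+\operatorname{dist}(z,\Gamma)^{p+1}+|z|^{q+3},$$
$$V_f(x):=\min_{\xi\in\mathcal C}\big\{M|x-\xi|_K^p+|\xi|_{\mathcal C}^q\big\}.$$
The function $V_f$ is finite, convex, positive definite, and coercive. Let $\xi$ be a minimizer and $e:=x-\xi$. Comparison with $\xi=0$ gives $|e|_K\le|x|_K$. Hence $|\xi|+|e|\le C|x|$, with $C$ independent of $M$. Also,
$$V_f(x)=M\min_{\xi\in\mathcal C}|x-\xi|_K^p+O(|x|^q),$$
so $V_f$ has a leading part of degree $p$.

Put $\kappa_f(x):=F\xi+Ke$ and $z:=(x,\kappa_f(x))$. For small $x$,
$$\hat f(z)=(1-|z|^2)A_F\xi+(1-|z|^2)A_Ke,$$
and the first term lies in $\mathcal C$. Consequently,
$$V_f(x)-V_f(\hat f(z))\ge M(1-a^p)|e|_K^p+|z|^2|\xi|_{\mathcal C}^q. \tag{8}$$
We have $\operatorname{dist}(z,\Gamma)\le C|e|_K$. Since $h^{1/p}$ is Lipschitz and vanishes on $\Gamma$, we also have $h(z)\le C|e|_K^p$. Finally, $|z|^q\le C(|\xi|_{\mathcal C}^q+|e|_K^q)$. On a neighborhood of zero independent of $M$, these bounds give
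$$\ell(z)\le C|e|_K^p+|z|^2|\xi|_{\mathcal C}^q,$$
with $C$ independent of $M$. By (8), Assumption 2 holds for large $M$ and small $c_f$.

Now fix any $N$, let $\xi\in\mathcal C$ be small, and let $u$ be the first input of an optimal sequence at $\xi$. Then
$$\operatorname{dist}((\xi,u),\Gamma)^{p+1}\le V_N^0(\xi)\le V_f(\xi)\le|\xi|_{\mathcal C}^{2p+2}.$$
The linear map $(x,u)\mapsto u-Fx$ vanishes on $\Gamma$, so $|u-F\xi|\le C|\xi|^2$. The error $w:=A_F\xi-\hat f(\xi,u)$ is therefore $O(|\xi|^2)$. Such errors produce the run $x(t)=A_F^t\xi$, along which $|x(t)|_{\mathcal C}$ is constant. Hence $\delta_N=0$. $\square$

### 5.3 A converse for a fixed design

The counterexamples above use freedom in the higher-order terms. For a large class of costs, the test also decides the behavior of each individual design over long horizons.

**Theorem 3.** *In the setting of Theorem 2, suppose $p>1$, $h$ is even, and $h(0,v)>0$ for $v\ne0$. Fix any design with leading part $(A,B,h)$. Then $\inf_N\delta_N>0$ if and only if $(A,B,h)$ passes the test. If the test fails, then $\delta_N\le CN^{1/p-1}$ with $C$ independent of $N$.*

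*Proof.* Sufficiency follows from Theorem 2. If the test fails, alternative (II) of Proposition 5 holds, because (I) is excluded. Throughout this proof, $C$ is independent of $N$.

For $\xi\in\mathcal C$, define
$$\xi_k:=(1-k/N)A_F^k\xi,\qquad e_0:=0,\qquad e_{k+1}:=A_Ke_k+N^{-1}A_F^{k+1}\xi.$$
The inputs $u_k:=F\xi_k+Ke_k$ drive the linearization along $x_k=\xi_k+e_k$. We have $|e_k|\le C|\xi|/N$ and $x_N=e_N$. As in the preceding proof, $h(x_k,u_k)\le C|e_k|^p$. Thus
$$\sum_{k<N}h(x_k,u_k)+h_f(x_N)\le CN^{1-p}|\xi|^p.$$
Fix $N$ and let $\xi\to0$. The model trajectory under the same inputs differs from $(x_k)$ by $o(|\xi|)$. The inputs are therefore admissible for small $\xi$, and
$$V_N^0(\xi)\le CN^{1-p}|\xi|^p+o(|\xi|^p).$$

Let $u$ be the first input of an optimal sequence at $\xi$. By (2), $u\to0$ as $\xi\to0$. Since $h$ is even, $h^{1/p}$ is a seminorm, and it vanishes at $(\xi,F\xi)$. Hence
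$$|u-F\xi|^p\le Ch(0,u-F\xi)=Ch(\xi,u)\le CV_N^0(\xi)+o(|\xi|^p+|u-F\xi|^p).$$
For $\xi\in\mathcal C$ in a neighborhood of zero depending on $N$, it follows that $|u-F\xi|\le CN^{1/p-1}|\xi|$. After shrinking the neighborhood,
$$|A_F\xi-\hat f(\xi,u)|\le CN^{1/p-1}|\xi|.$$
Errors of this relative size sustain the nonconvergent run $x(t)=A_F^t\xi$. $\square$

**Remark 4.** Theorem 3 applies with $p=2$ whenever $\ell$ and $V_f$ are twice continuously differentiable and $\partial_u^2\ell(0)$ is positive definite. In that case, $h$ is the quadratic Taylor term of $\ell$. We do not claim that the exponent $1/p-1$ is optimal.

## 6 Examples

### 6.1 Sparse and semidefinite costs

In this subsection we consider designs in the sense of Definition 2.

Let $\ell$ be a positive definite quadratic plus a positive multiple of $|u|_1$. Then $p=1$ and $\mathcal H=\mathbb R^n\times\{0\}$. The test holds exactly when $A$ has no eigenvalue on the unit circle.

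In Section 2.2, $A=\operatorname{diag}(2,1/2)$ and $h_f=2|x_1|$. That controller is therefore strongly exponentially stabilizing for small $\theta$, uniformly in $N$, even though $V_N^0$ is not a Lyapunov function for the plant.

More generally, let $\ell$ be a quadratic plus $|Hz|_1$, or let $\ell=|Hz|^2$ be semidefinite. In both cases $\mathcal H=\ker H$. The test then requires
$$\begin{bmatrix}[\,A-\nu I\quad B\,]\\ H\end{bmatrix}$$
to have full column rank for all $|\nu|=1$. Invariant zeros outside the unit circle are allowed.

### 6.2 An exact penalty that destroys strong stability

Consider
$$x^+=x/2-u^2+\theta u,\qquad \mathbb U=[-1,1],$$
modeled with $\theta=0$. With $\ell=x^2+u^2$, $V_f=\frac43x^2$, $c_f=1$, and $\kappa_f=0$, Corollary 1 gives strong exponential stability.

Now add the soft constraint $x\le0$, which is active at the setpoint:
$$\ell=x^2+u^2+2\max\{x,0\},\qquad V_f=\tfrac43x^2+4\max\{x,0\}.$$
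Assumptions 1–3 still hold with $\kappa_f=0$. However, (T1) fails at $(x,u)=(0,1)$.

Let $x>0$ be small. For every $N$, a sequence with first input $u$ costs at least
$$\ell(x,0)+u^2+2\max\{x/2-u^2,0\}\ \ge\ \ell(x,0)+x/2.$$
The second inequality is strict unless $u^2=x/2$. That input steers the model to zero and attains the bound. Hence every optimal first input has $|u|=\sqrt{x/2}$, and the plant moves to $\theta u$.

The constant parameter $\theta=x/u$ has size $\sqrt{2x}$ and makes $x$ a closed-loop equilibrium. Thus $\delta_N=0$ for all $N$. The quadratic-cost theorem does not extend to arbitrary exact penalties, even for polynomial plants.

### 6.3 Unicycle with uncertain gains

Consider the Euler model
$$x_1^+=x_1+u_1\cos x_2,\qquad x_2^+=x_2+u_2,\qquad x_3^+=x_3+u_1\sin x_2,$$
with $\mathbb U=[-1,1]^2$. In the plant, $u_i$ is replaced by $(1+\theta_i)u_i$.

Positive definite quadratic costs cannot satisfy Assumption 2 (cf. Müller and Worthmann, 2017). If they did, the plan generated by $\kappa_f$ would give
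$$|x_3|\le\sum_k|\hat u_1(k)\hat x_2(k)|\le C|x|^2,$$
which is false at $(0,0,s)$ for small $s\ne0$.

Following Worthmann et al. (2016), use instead
$$\ell=x_1^4+x_2^4+x_3^2+u_1^4+u_2^4.$$
Give $x_3$ weight 2, give all other coordinates weight 1, and take $\psi(r)=r^4$. Then $\ell_r=\ell$, and $f_r$ converges locally uniformly to
$$f_0(z)=(x_1+u_1,\ x_2+u_2,\ x_3+u_1x_2).$$

To construct terminal conditions, let $y:=x_3-x_1x_2$ and $W:=x_1^4+x_2^4+4y^2$. The function $W$ is positive definite and satisfies $W\circ D_r=r^4W$. Define $\kappa_f$ by
$$u_2=-\operatorname{sgn}(x_2)\max\{|x_2|,|y|^{1/2}\},\qquad u_1=y/u_2-x_1,$$
with the conventions $\operatorname{sgn}0=1$ and $0/0=0$.

Under $f_0$, we have $y^+=y-x_1^+u_2=0$ and $|x_1^+|,|x_2^+|\le|y|^{1/2}$. Hence $W^+\le2y^2\le W/2$. Since $\|\kappa_f(x)\|\le C\|x\|$, near zero we obtain
$$W(\hat f(x,\kappa_f(x)))\le\tfrac34W(x),\qquad \ell(x,\kappa_f(x))\le CW(x).$$
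Assumption 2 thus holds with $V_f=MW$, large $M$, and small $c_f$. Assumptions 3–5 follow from Remarks 1 and 2.

The model error is $w=(\theta_1u_1\cos x_2,\ \theta_2u_2,\ \theta_1u_1\sin x_2)$, so $\|w\|\le|\theta|^{1/2}\|z\|$ for $|\theta|\le1$. By Theorem 1, on each sublevel set the vehicle converges exponentially to its target under all sufficiently small time-varying gain errors. The margin is independent of the horizon.

## 7 Conclusion

Under terminal conditions, detectability, and regularity across scales, nominal MPC is strongly stabilizing whenever its limit problems have no nonzero bounded motion of zero cost. The value function need not decrease along the perturbed closed loop. For the differentiable designs of Section 5, the condition is a finite-dimensional test that cannot be weakened using only the linearization and the leading stage cost.

Several questions remain. Our constants come from a compactness argument and are not explicit. We have not treated hard state constraints, output feedback, or terminal costs that dominate the stage cost near the origin. Finally, a particular design may be strongly stable even though the test fails, because its terminal cost or higher-order terms can then decide the outcome. Classifying such designs would be useful for soft constraints that are active at the setpoint.

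## Appendix A: Proofs of the preliminary bounds

### A.1 Proof of Proposition 1

Suppose the claim fails for some $\varepsilon$. For each $j$, choose a counterexample $(r_j,z_j)$ with $T=j$ and $\eta=1/j$. The points $\zeta_j(k):=D_{r_j}^{-1}z_j(k)$ lie in the unit ball of $\|\cdot\|$.

By the Arzelà–Ascoli theorem and a diagonal argument, we may pass to a subsequence along which:

- $r_j\to r_*\in[0,R]$;
- $\zeta_j(k)\to\zeta(k)$ for each $k\in\mathbb Z$;
- $(f_{r_j},\ell_{r_j})$ converges locally uniformly.

The sequence $\zeta$ is a bounded solution of the limiting dynamics, has zero limiting cost, and satisfies $\|\zeta(0)\|\ge\varepsilon$. If $r_*=0$, this contradicts Assumption 5.

If $r_*>0$, then $z:=D_{r_*}\zeta$ is a bounded two-sided model trajectory with inputs in $\mathbb U$ and $\ell(z(k))=0$. Assumption 3 gives
$$\sum_{k\ge k_0}\alpha(\|z(k)\|)\le\Lambda(x(k_0))\qquad\forall k_0\in\mathbb Z.$$
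The right side is bounded, so $z(k)\to0$ as $k\to-\infty$. The right side then tends to zero as $k_0\to-\infty$. Hence $z\equiv0$, a contradiction. $\square$

### A.2 Proof of Proposition 2

Take $(T,\eta)$ from Proposition 1 with accuracy $1/2$, and let $\mu_0:=\min\{\eta,\mu(\eta)\}$. Suppose $r:=\pi(x,\mathbf u)>0$ and $\|x\|\le\mu_0r$. By (B1), acceptability, and (2), the plan has total cost at most $\eta\psi(r)$.

Extend the plan by $\hat z(k):=0$ for $k<0$. The extended sequence violates the model only in the step from $-1$ to $0$, by $\|x\|\le\eta r$. Proposition 1, centered at a time when the peak is attained, gives $r\le r/2$. This is a contradiction, so the claim holds with $c_1=1/\mu_0$. $\square$

### A.3 Proof of Proposition 3

Define $y(1):=y$ and $y(k+1):=\hat f(y(k),\hat u(k))$. The rescaled plan $D_r^{-1}\hat z(k)$ lies in the unit ball. Apply Assumption 4 on the ball of radius 2 and use induction on $k$. For every integer $J\ge1$ and every $\varepsilon'>0$, this gives $\delta>0$ such that, for $1\le k\le J$,
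$$\begin{aligned}\|y(k)-\hat x(k)\|&\le\varepsilon'r,\\ \ell(y(k),\hat u(k))&\le\ell(\hat z(k))+\varepsilon'\psi(r),\\ V_f(y(k))&\le V_f(\hat x(k))+\varepsilon'\psi(r).\end{aligned} \tag{9}$$
This $\delta$ is independent of $N$, $r$, and the pair $(x,\mathbf u)$.

*The warm start.* Suppose $J\ge N+1$ and $\varepsilon'\le\min\{\gamma/\psi(R),\varepsilon/J\}$. Assumption 2 gives $V_f(\hat x(N+1))\le c_f-\gamma$. By (9), $y(N+1)\in\mathbb X_f$, so $\tilde{\mathbf u}$ is admissible at $y$. Moreover,
$$V_N(y,\tilde{\mathbf u})\le\sum_{k=1}^N\ell(\hat z(k))+V_f(\hat x(N+1))+\varepsilon\psi(r)\le V_N(x,\mathbf u)-\ell(\hat z(0))+\varepsilon\psi(r).$$
Taking $J=N+1$ proves the last statement of the proposition.

*Uniformity in $N$.* Let $\mu_1:=\mu(\varepsilon/2)$, and take $(T,\eta)$ from Proposition 1 with accuracy $\mu_1/2$. Set
$$J:=(2T+1)\lceil b/\eta\rceil,\qquad \varepsilon':=\min\{\mu_1/2,\ \varepsilon/(2J),\ \gamma/\psi(R)\}.$$
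If $N<J$, the warm start works as above. Suppose $N\ge J$.

By (2) and (B2), the plan costs at most $b\psi(r)$. Some block of length $2T+1$ in $\{1,\dots,J\}$ therefore costs at most $\eta\psi(r)$. By Proposition 1, its center $j$ satisfies $\|\hat x(j)\|\le\mu_1r/2$. By (9) and (B1), $y(j)\in\mathbb X_f$ and $V_f(y(j))\le\varepsilon\psi(r)/2$.

Let $\mathbf v$ consist of $\hat u(1),\dots,\hat u(j-1)$, followed by $N-j+1$ moves of the terminal law starting from $y(j)$. This sequence is admissible, and
$$V_N(y,\mathbf v)\le\sum_{k=1}^{j-1}\ell(y(k),\hat u(k))+V_f(y(j))\le V_N(x,\mathbf u)-\ell(\hat z(0))+\varepsilon\psi(r).\qquad\square$$

## Appendix B: Proofs for the test

### B.1 Proof of Proposition 4

If (T1) fails, there is a nonzero constant solution in $\mathcal H$. If (T2) fails, the real or imaginary part of $\nu^k(\xi,\upsilon)$ is a nonzero bounded solution in $\mathcal L$.

Conversely, suppose both conditions hold, and let $z$ be a nonzero bounded two-sided solution in $\mathcal H$. Let $P$ be the orthogonal projection onto $\mathcal L^\perp$. The cone $P\mathcal H=\mathcal H\cap\mathcal L^\perp$ is closed, convex, and pointed. Hence there is a linear functional $\varphi$ with $\varphi(\zeta)\ge|P\zeta|$ for all $\zeta\in\mathcal H$.

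By (T2), the matrix
$$S(\nu):=\begin{bmatrix}[\,A-\nu I\quad B\,]\\ P\end{bmatrix}$$
has full column rank on the unit circle. Its left inverse $(S(1/\nu)^\top S(\nu))^{-1}S(1/\nu)^\top$ is rational and has no poles there. It therefore has a Laurent expansion $\sum_jG_j\nu^j$ with $|G_j|\le C\sigma^{|j|}$ for some $\sigma\in(0,1)$.

Substituting the forward shift for $\nu$ is valid on bounded sequences. It gives $z(k)=\sum_jG_j\,(0,Pz(k+j))$, so
$$|z(k)|\le C\sum_j\sigma^{|j|}\varphi(z(k+j)). \tag{10}$$

For $s\in(\sqrt\sigma,1)$, let $\Phi_s:=\sum_ks^{|k|}\varphi(z(k))$. This is finite, and it is positive by (10). Since $s^{|k|}\le s^{|k+j|}s^{-|j|}$, (10) implies
$$\sum_ks^{|k|}|z(k)|\le C'\Phi_s,\qquad C':=C\sum_j\sigma^{|j|/2}.$$
Define $z_s=(x_s,u_s):=\Phi_s^{-1}\sum_ks^{|k|}z(k)$. Then $z_s\in\mathcal H$, $\varphi(z_s)=1$, and $|z_s|\le C'$. Moreover,
$$|Ax_s+Bu_s-x_s|=\Phi_s^{-1}\Big|\sum_k\big(s^{|k-1|}-s^{|k|}\big)x(k)\Big|\le(1/s-1)C'.$$
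Any limit point of $z_s$ as $s\to1$ is a nonzero steady state in $\mathcal H$. This contradicts (T1). $\square$

### B.2 Proof of Proposition 5

Suppose (T1) fails at $(\xi,\upsilon)$. If $\xi=0$, then (I) holds. Otherwise (II) holds, with $\mathcal C$ the ray through $\xi$ and $F\xi=\upsilon$.

Now suppose (T1) holds and (T2) fails at $(\nu,\xi,\upsilon)$. Then $\xi\ne0$, since otherwise the real or imaginary part of $(0,\upsilon)$ would violate (T1).

If $\nu$ is real, we may take $(\xi,\upsilon)$ real, and $\xi\neq0$ for the same reason. Then (II) holds with $\mathcal C=\operatorname{span}\{\xi\}$ and $F\xi=\upsilon$.

If $\nu$ is not real, we claim that $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are linearly independent. Otherwise, after multiplying by a complex scalar, $\xi$ is real. Then
$$A\xi+B\operatorname{Re}\upsilon=(\operatorname{Re}\nu)\xi,\qquad B\operatorname{Im}\upsilon=(\operatorname{Im}\nu)\xi.$$
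It follows that
$$\Big(\xi,\ \operatorname{Re}\upsilon+\frac{1-\operatorname{Re}\nu}{\operatorname{Im}\nu}\operatorname{Im}\upsilon\Big)$$
is a nonzero steady state in $\mathcal L$, contrary to (T1).

We can therefore choose a real $F$ with $F\xi=\upsilon$. Let $\mathcal C:=\operatorname{span}\{\operatorname{Re}\xi,\operatorname{Im}\xi\}$, and choose an inner product that makes these two vectors orthonormal. Then $A_F$ acts on $\mathcal C$ as a rotation, and (II) holds. $\square$
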